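# Input-Delay Tolerant Algorithms Are Gradient Flows: A Converse Theorem for Semiglobal Convergence of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which feedback algorithms keep exact convergence under small, unknown, time-varying input delays on every plant that implements them. They are precisely the gradient flows with respect to metrics of bounded condition number. The main theorem is a Łojasiewicz theorem that assumes no potential: if small relative errors cannot close an orbit of an analytic vector field, then its trajectories in a ball have uniformly bounded length. Hence every analytic algorithm obeys a dichotomy. Either arbitrarily small delays can make it oscillate, or each bounded trajectory converges to a single equilibrium under all sufficiently small delays. These results give a necessary and sufficient condition for input-delay tolerant semiglobal convergence (IDTSC). For analytic algorithms, they show that a Polyak–Łojasiewicz inequality, and exponential stability up to a change of clock, are necessary. Finally, exact delay-tolerant distributed optimization of networked nonlinear systems is obtained without convexity or gradient dominance of the costs.

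## 1 Introduction

When an optimization algorithm runs on a physical network, its iterates are plant states and its updates pass through delayed actuators. Xu, Liu, Ge, Wang and He [1] formalized the resulting design goal as IDTSC: for each bounded set of initial data, one fixed controller should reach the optimizer exactly under every sufficiently small delay. For strongly convex and Polyak–Łojasiewicz (P-Ł) costs, they derived a practical version whose error bound does not vanish with the delay.

The general result behind this goal is due to Wang and Lin [2]. A smooth closed loop that is globally asymptotically and locally exponentially (GALE) stable tolerates small constant input delays semiglobally. Homogeneity of degree zero can replace exponential stability [3], and descent iterations have long been known to tolerate asynchronism [4]. However, these conditions are only sufficient, and GALE stability fails at degenerate or nonisolated minimizers. Since the hypothesis of [2] concerns only the delay-free closed loop, it is natural to ask for the weakest hypothesis of that kind.

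Furthermore, an algorithm should converge to a point and not merely approach its equilibrium set. Łojasiewicz [5] proved this for analytic gradients. The extensions to definable gradients [6], descent curves [7, 8] and subgradient sequences [9] all start from a tame potential. A closed loop need not come with one.

The contributions of this paper are as follows.

1. Delay tolerance is shown to be equivalent to gradient structure (Theorem 1).
2. Bounded length is proved for analytic and subanalytic vector fields from the absence of approximate closed orbits alone (Theorem 2). This is the main result, and it yields the oscillation–convergence dichotomy (Corollary 1).
3. The weakest hypothesis on the delay-free loop that guarantees IDTSC under time-varying delays is identified (Theorem 3).
4. The network problem of [1] is solved exactly for every coercive aggregate cost with a single critical point. For coercive analytic costs in general, all nodes converge to a common critical point (Theorem 4).

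Section 2 formulates the problem and collects lemmas. Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation and Preliminary

### 2.1 Notations and definitions

Balls are closed and $|\cdot|$ is the Euclidean norm. An *algorithm* is a locally Lipschitz field $F:\mathbb R^N\to\mathbb R^N$. Put $Z=\{F=0\}$ and $\theta=F/|F|$ off $Z$. If $F$ is $L$-Lipschitz on a ball, then on that ball
$$|\theta(x)-\theta(y)|\le 2L|x-y|/|F(x)|.\tag{1}$$

Let $0<\varepsilon\le1/2$. An *$\varepsilon$-solution* satisfies $|\dot x-F(x)|\le\varepsilon|F(x)|$ almost everywhere. An *$\varepsilon$-curve* of *duration* $T$ is a Lipschitz map $\gamma:[0,T]\to\mathbb R^N\setminus Z$ with $|\gamma'-\theta(\gamma)|\le\varepsilon$ almost everywhere. Its length is at most $2T$. It is *closed* if $T>0$ and $\gamma(T)=\gamma(0)$. Off $Z$, the two notions correspond under $ds=|F|\,dt$.

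**Definition 1 (Gradient structure).** $F$ is *gradient-like* on an open set $O$ if there are $V\in C^1(O\setminus Z)$ and $c>0$ such that
$$\nabla V\cdot F\le-c|\nabla V||F|<0\quad\text{on }O\setminus Z.\tag{2}$$

Condition (2) is the angle condition of [7]. As observed in [10], it makes $F$ a gradient. Indeed, with $p=-\nabla V$, the matrix
$$M=\frac{FF^T}{F\cdot p}+\frac{|F|}{|p|}\Big(I-\frac{pp^T}{|p|^2}\Big)$$
is positive definite, has condition number bounded in terms of $c$, and satisfies $F=-M\nabla V$.

*Definable* means globally subanalytic. This covers semialgebraic maps, restrictions of real analytic maps to balls, and their compositions. The following standard facts [11] are used freely. Definability is preserved by first-order formulas. Definable choice and cell decomposition hold. The frontier of a nonempty definable set has smaller dimension. The members of a definable family have boundedly many components, and these form a definable family.

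### 2.2 Communication graph

The network has $n$ nodes and a connected undirected graph with weights $a_{ij}$. Its Laplacian $\mathcal L$ is positive definite on vectors with zero sum.

### 2.3 Problem description

Following [1], but with time-varying delays, node $i$ has a cost $\phi_i:\mathbb R^m\to\mathbb R$ and dynamics
$$\dot x_i(t)=f_i(x_i(t))+g_i(x_i(t))\,u_i(t-d_i(t)).\tag{3}$$
The nodes should agree on a minimizer of $\Phi=\frac1n\sum_i\phi_i$.

**Assumption 1.** The maps $f_i$ and the scalar gains $g_i$ are locally Lipschitz, and $g_i$ has no zeros.

**Assumption 2.** Each $\phi_i$ is $C^2$ with globally Lipschitz gradient, and $\Phi$ is radially unbounded.

A locally Lipschitz static or dynamic feedback turns (3) into a system of the form
$$\dot x(t)=G\big(x(t),x(t-d_1(t)),\dots,x(t-d_p(t))\big),\qquad G(x,\dots,x)=F(x).\tag{4}$$
Any such system with $G$ locally Lipschitz is called an *implementation* of $F$. Delays are measurable with values in $[0,h]$, and initial histories are continuous. One implementation, which only adds linear feedback terms to $F$, is the *test system*
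$$\dot x_i(t)=F_i(x(t))+\sum_{j=1}^N\big[x_j(t-d_{ij}(t))-x_j(t-d_0(t))\big],\qquad 1\le i\le N.\tag{5}$$

**Definition 2 (Delay tolerance).** An implementation is *delay tolerant* if, for each ball $K$, there is $h>0$ such that $F(x(t))\to0$ along every solution that stays in $K$ and has delays in $[0,h]$.

**Definition 3 (IDTSC).** Let $F(0)=0$. An implementation has *IDTSC* if, for each $r>0$, there is $h>0$ such that:

1. for all delays in $[0,h]$, solutions with histories bounded by $r$ exist on $[0,\infty)$ and tend to $0$;
2. the origin is Lyapunov stable, uniformly over these delays.

### 2.4 Preliminary lemmas

The first two lemmas are quoted. Lemma 1 is one of Mostowski's conditions, applied to the top stratum of a Lipschitz stratification.

**Lemma 1** [12, 13]. Let $X$ be compact and definable, of dimension $k\ge1$. There are a constant $C$ and a nonempty closed definable $Y\subset X$ with $\dim Y<k$ such that $X\setminus Y$ is a $k$-dimensional $C^1$ manifold whose tangent projections satisfy
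$$\|P_q-P_{q'}\|\le C|q-q'|/\operatorname{dist}(q,Y).$$

**Lemma 2** [14, 15]. Every definable subset of $\mathbb R^N$ is a finite union of definable pieces, in each of which any two points $q,q'$ are joined by an arc of length at most $M_N|q-q'|$. The constant $M_N$ depends only on $N$.

The next two lemmas show that small delays and small relative errors have the same effect.

**Lemma 3.** On a ball $K$, let $F$ be $L$-Lipschitz and let $|G(x,y_1,\dots,y_p)-F(x)|\le\Lambda\max_j|y_j-x|$. Suppose that $4Lh\le1$ and $\varepsilon:=2e\Lambda h\le1/2$. Let $x:[-h,T)\to K$ solve (4), where $h<T\le\infty$. Choose $m_0>0$ with $|\dot x|,|F(x)|\le m_0/e$ on $[0,h]$. Then there is $t_0\in[h,T]$ such that
$$|\dot x(t)|,\ |F(x(t))|\le2m_0e^{-t/h}\quad\text{on }[0,t_0),$$
and $x$ is an $\varepsilon$-solution avoiding $Z$ on $[t_0,T)$.

*Proof.* Put $a(t)=e^{t/h}|F(x(t))|$ and $\bar a(t)=\max\{m_0,\max_{[0,t]}a\}$. On any compact interval $[0,T']$, let $S$ be the essential supremum of $e^{t/h}|\dot x|/\bar a$. For $t\ge h$,
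$$e^{t/h}|\dot x-F(x)|\le\Lambda e^{t/h}\int_{t-h}^t|\dot x|\le\tfrac{\varepsilon}{2}S\,\bar a(t).\tag{6}$$
Thus $S\le1+\varepsilon S/2$, and so $S\le2$.

Let $t_0$ be the first time $t\ge h$ with $a(t)=m_0$, or $T$ if there is none. The first claim follows. Moreover, $\dot a\ge a/h-2L\bar a\ge0$ wherever $a\ge\bar a/2$. Therefore the equality $a=\bar a$ persists after $t_0$, and (6) gives the second claim. ∎

**Lemma 4.** Let $K$ be a ball, let $h$ be sufficiently small, and let $\varepsilon\le h/(8\sqrt N)$. Every $C^1$ $\varepsilon$-solution $x:[-h,T)\to K\setminus Z$ solves (5) on $[0,T)$ for some continuous delays in $[0,h]$. The delays are periodic if $x$ is.

*Proof.* For small $h$, Gronwall's inequality gives
$$|\dot x(s)-F(x(t))|\le|F(x(t))|/(4\sqrt N),\qquad s\in[t-h,t].$$
Take a continuous partition of unity $(\chi_j)$ on the sphere, with $\chi_j$ supported in $\{|\theta_j|>1/(2\sqrt N)\}$. Evaluate it at $\theta(x(t))$, and put $d_0=h/2$.

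Where $\chi_j\ne0$, the function $d\mapsto x_j(t-d)-x_j(t-h/2)$ is monotone on $[0,h]$, with slope at least $|F|/(4\sqrt N)$ in modulus. It therefore equals $\chi_j\,(\dot x_i-F_i(x))$ at a unique $d_{ij}$, and $|d_{ij}-h/2|\le4\sqrt N\varepsilon\chi_j$. Elsewhere put $d_{ij}=h/2$. These delays are continuous, and summing over $j$ gives (5). ∎

The following lemma adapts the construction of time functions for causal cone fields [16, 17].

**Lemma 5.** Suppose that $F$ is $L$-Lipschitz on a ball $K$ that contains no closed $\varepsilon$-curve. Let $0<\eta<\varepsilon$.

1. Every $\eta$-curve in $K$ satisfies $\int|F(\gamma)|^Nds\le C\max|F(\gamma)|$. Consequently $F(x(t))\to0$ along every $\eta$-solution that stays in $K$.
2. Let $q\in\{0,N\}$. Let $U(x)$ be the supremum of $\int|F(\gamma)|^qds$ over all $\eta'$-curves in $\operatorname{int}K$ that start at $x$, with $\eta'<\eta$. Suppose that $U$ is bounded. Then on any smaller concentric ball, off $Z$, there is a smooth $V$ with
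$$\nabla V\cdot\theta\le-2^{-q}|F|^q-\tfrac\eta4|\nabla V|.\tag{7}$$
Each value $V(x)$ is an average of $U$ over points within $|F(x)|/(2L)$ of $x$.

*Proof.* 1. Fix a small $c>0$. Suppose that $s'-s\ge c|F(\gamma(s))|$ and $|\gamma(s')-\gamma(s)|\le c^2|F(\gamma(s))|$. By (1), the segment from $\gamma(s')$ to $\gamma(s+c|F(\gamma(s))|)$ is an $\varepsilon$-curve. It closes up a part of $\gamma$, which is impossible.

Hence, within $\{a\le|F|\le2a\}$, parameters that are $2ca$ apart give points that are $c^2a$ apart. There are at most $Ca^{-N}$ such points in $K$, so $\gamma$ spends duration at most $Ca^{1-N}$ in this set. Summing over dyadic $a$ proves the bound. For an $\eta$-solution it gives $\int|F|^{N+1}dt<\infty$. Since $F(x(t))$ is Lipschitz in $t$, it tends to zero.

2. Translating curves shows that $U$ is lower semicontinuous. Choose a smooth $\varrho$ on $\operatorname{int}K\setminus Z$ with $0<\varrho\le|F|/L$ and $|\nabla\varrho|\le1$. For a smooth probability density $\chi$ on the unit ball and a small $a>0$, the function
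$$V(x)=\int U(x+a\varrho(x)y)\,\chi(y)\,dy$$
is smooth. If $\gamma$ is an $\eta/4$-curve in the smaller ball, then $\gamma+a\varrho(\gamma)y$ is an $\eta/2$-curve in $\operatorname{int}K$, by (1). Along it, $U$ decreases at rate at least $2^{-q}|F(\gamma)|^q$. Hence so does $V$ along $\gamma$. Maximizing over the possible values of $\gamma'(0)$ gives (7). ∎

The last lemma is combinatorial, in the spirit of Parikh's theorem [18]. A *scale graph* $\Gamma$ is a directed graph on $B\times(0,\infty)$, with $B$ finite. The vertex $(\beta,\ell)$ has *label* $\beta$, *scale* $\ell$ and *height* $\log\ell$, and each edge changes the height by at most $2$. Let $\Gamma^\kappa$ be the graph obtained by allowing both ends of each edge to move by at most $\kappa$ in height.

A walk $(\beta_0,\ell_0),\dots,(\beta_p,\ell_p)$ has *content* $\omega=\sum_{i<p}\ell_ie_{\beta_i}\in\mathbb R^B$ and *weight* $\|\omega\|=\sum_{i<p}\ell_i$, where $\|\cdot\|$ is the $\ell^1$ norm. If $p\ge1$, its *record* consists of its first vertex, last vertex and content.

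**Lemma 6.** Let $(\Gamma_x)$ be a definable family of scale graphs and let $0<\rho<1$. There is a definable family $(Q_x)$ such that:

1. $Q_x$ contains all records of $\Gamma_x$;
2. if $(\nu,\nu',\omega)\in Q_x$, then $\omega\neq0$ and some walk in $\Gamma_x^\rho$ from $\nu$ to $\nu'$ has content within $\rho\|\omega\|$ of $\omega$.

*Proof.* All constants are independent of $x$. Put $\kappa=\rho/100$ and $\Gamma_j=\Gamma_x^{j\kappa}$. A *grid vertex* has height in $\kappa\mathbb Z$. Distinct grid vertices of scale at most $a$ have total scale at most $Aa$, for a constant $A$ that may be enlarged below.

**Step 1 (Reachability).** We construct a definable relation $\nu\leadsto_a\nu'$ with two properties, empty walks being allowed. It holds whenever a $\Gamma_1$-walk through grid vertices of scale at most $a$ leads from $\nu$ to $\nu'$. It implies that some $\Gamma_3$-walk of weight at most $Aa$ does so.

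Restrict $\Gamma_1$ to scales at most $a$. Put $D=4|B|+4$ and $\Theta=2D^2/\kappa$. Let $M$ exceed the number of grid vertices in any height interval of length $D$. For $\beta\in B$ and $q\in\kappa\mathbb Z$ with $1\le|q|\le D$, a *ladder* is a maximal interval of vertices $(\beta,t)$ from which $(\beta,t+q)$ is reached in at most $M$ edges. Here $t$ denotes height. By definability, the number of ladders has a bound $n_0$ independent of $x$ and $a$.

A *climb* joins two vertices of one ladder whose heights differ by at least $\Theta$, in the direction of $q$. This difference can be split into equal parts within $\kappa$ of $q$. So every climb is realized by a $\Gamma_2$-walk of scales at most $a$.

Define $\nu\leadsto_a\nu'$ to mean that at most $n_1$ moves, each an edge or a climb, lead from $\nu$ to $\nu'$. Realizing the climbs, rounding the interior vertices to the grid and erasing loops gives the second property.

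It remains to choose $n_1$. Take a shortest sequence of moves through grid vertices from $\nu$ to $\nu'$. Its vertices are distinct. If it is long enough, the Erdős–Szekeres theorem gives a subsequence whose heights are monotone, say increasing, with $2n_0+1$ gaps of size at least $\Theta$. In each gap choose a window $(t,t+D]$. Between the corresponding two members of the subsequence, take a portion that crosses the window upward and has all its interior vertices in the window.

If this portion contains a climb, the climb is upward, since $\Theta>D$. Otherwise the portion has at most $M$ edges, each changing the height by at most $3$. Among its first vertices above $t+4i$, for $0\le i\le|B|$, two share a label, and the earlier one lies in an upward ladder. In both cases one upward ladder contains a vertex $\nu^-$ of the portion that is not above the window and a vertex $\nu^+$ that is not below it.

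Two nonadjacent gaps yield the same ladder. Then $\nu^-$ of the lower gap and $\nu^+$ of the upper gap form a climb, which shortens the sequence. This contradiction bounds the length of the sequence and determines $n_1$.

**Step 2 (Plans).** Put $\lambda=\kappa/(2A+1)$. A *plan* is a sequence of at most $n_2$ consecutive steps, each an edge of $\Gamma_1$ or a link $\leadsto_a$. Its value $\omega$ is the content of its edges. We require $\omega\ne0$ and $\sum a\le\lambda\|\omega\|$, where the sum is over the links.

An *extended plan* may also carry at most $n_2$ plans $\Pi$, each leading from a vertex of the sequence to itself, with real multiplicities $\mu_\Pi\ge0$. Its value $\omega\neq 0$ includes $\sum\mu_\Pi\omega(\Pi)$, and the requirement becomes
$$\sum a+\sum\|\omega(\Pi)\|\le\lambda\|\omega\|.$$
These notions are definable. Realize the links by Step 1 and repeat each $\Pi$ exactly $\lfloor\mu_\Pi\rfloor$ times. This gives a $\Gamma_3$-walk with content within $\kappa\|\omega\|$ of $\omega$.

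**Step 3 (Every walk has a plan).** Take a grid walk in $\Gamma_1$ of weight $w$, and a small $\lambda'>0$. Let $n(a)$ be the number of maximal runs of vertices of scale at most $a$. Every run that is not initial is preceded by a vertex with scale in $(a,e^3a]$. Thus, for $a_i=\lambda'e^{-3i}w$,
$$\sum_i(n(a_i)-1)a_i\le w.$$
Some $a=a_i$ with $0\le i\le1/\lambda'$ therefore satisfies $n(a)a\le2\lambda'w$. The numbers of runs and of edges outside runs are bounded in terms of $\lambda'$.

If the walk is a simple cycle, replace each run by a link. This loses content at most $2A\lambda'w$, so it gives a plan when $\lambda'$ is small.

In general, decompose the edges of each run into a simple path and simple cycles, each of weight at most $Aa$. By Carathéodory's theorem, the total content of these cycles is a nonnegative combination of the contents of at most $|B|$ of them. Replace the run by at most $|B|+1$ links through vertices of the chosen cycles, and attach their plans. For small $\lambda'$ and large $n_2$, this is an extended plan whose value is within $\kappa w$ of the content.

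Finally, let $(\nu,\nu',\omega)\in Q_x$ if some extended plan has value within $4\kappa\|\omega\|$ of $\omega$, and its ends differ from $\nu,\nu'$ only in height, by at most $\kappa$. Rounding to the grid and Step 3 give property 1. Step 2 gives property 2, with a walk in $\Gamma_4$. ∎

## 3 Main Results

### 3.1 Delay tolerance and gradient structure

**Theorem 1.** For a locally Lipschitz $F$, the following are equivalent.

(a) Every implementation of $F$ is delay tolerant.

(b) The test system (5) is delay tolerant.

(c) For each ball there is $\varepsilon>0$ such that the ball contains no closed $\varepsilon$-curve.

(d) $F$ is gradient-like on the interior of each ball.

If these conditions fail, then one ball contains periodic solutions of (5) that avoid $Z$, for arbitrarily small continuous periodic delays.

*Proof.* Clearly (a) implies (b). If (c) fails, mollify the closed $\varepsilon$-curves and reparametrize them. This gives periodic $C^1$ $2\varepsilon$-solutions in a fixed larger ball, for every small $\varepsilon$. Lemma 4 yields the last assertion, so (b) implies (c).

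Lemma 3 and Lemma 5(1) show that (c) implies (a). Lemma 5 with $q=N$, applied on a larger ball, shows that (c) implies (d). Under (d), $V$ strictly decreases along $\varepsilon$-curves with $\varepsilon<c$, which gives (c). ∎

### 3.2 Finite length without a potential

The potential supplied by Theorem 1 is only smooth, and it is undefined on $Z$. Smooth gradient flows can have bounded trajectories that do not converge [7, 19]. The next theorem shows that tameness of the vector field alone excludes this.

**Theorem 2.** Let $F$ be Lipschitz and definable on a ball $K$ that contains no closed $\varepsilon$-curve, and let $0<\eta<\varepsilon$.

1. The $\eta$-curves in $K$ have uniformly bounded duration, and hence uniformly bounded length.
2. Suppose also that $0\in\operatorname{int}K$, that $F(0)=0$, and that $0$ is Lyapunov stable for $\varepsilon$-curves. Then $\eta$-curves starting near $0$ have duration at most $C|\gamma(0)|$.

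*Proof.* The idea is to describe curves by a definable set of hops that can be short only near a set $H$. Lemma 6 merges short hops into longer ones and lowers $\dim H$. When $H$ is finite, a packing argument applies.

After multiplying $F$ by a constant, assume that it is $1$-Lipschitz. Fix $p_0\in K$, with $p_0=0$ in part 2. A *scheme of rank $k$* consists of:

- a compact definable set $H$ with $p_0\in H\subset K$ and $\dim H\le k$;
- a finite set of colors;
- a definable set of *hops* $(z,\alpha)\to(z',\alpha')$, with *tail* $z$ and *head* $z'$ in $K\setminus Z$, and colors $\alpha,\alpha'$.

Put $\sigma=\operatorname{dist}(\cdot,H)+|F|$. The *scale* of a hop is $\sigma(z)$. A *chain* is a sequence of hops in which each colored head is the next colored tail, and its *weight* is the sum of the scales. For some $\delta,C>0$, the following are required.

**(S1)** Every hop satisfies $|z'-z|\le\sigma(z)/4$.

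**(S2)** If $(z,\alpha)\to(z',\alpha')$ is a hop, $(y,\alpha')$ is the tail of a hop, and $|y-z'|\le\delta\sigma(z)$, then an $\varepsilon$-curve in $K$ of positive duration leads from $z$ to $y$.

**(S3)** Every $\eta$-curve in $K$ can be cut into finitely many arcs, each of duration at most $C$ times the value of $\sigma$ at its initial point. The successive cut points, suitably colored, form a chain, possibly empty.

Since $\sigma$ is $2$-Lipschitz, consecutive scales in a chain have ratio in $[1/2,3/2]$.

**Step 1 (Rank $N$).** Take $H=K$, one color, and $\eta<\eta_1<\varepsilon$. Let the hops be the pairs with
$$|z'-z-cF(z)|\le\eta_1c|F(z)|.$$
For small $c$, condition (S1) is clear. Condition (S3) follows from (1) by cutting off successive arcs of duration $c|F(z)|$. For $\delta=c^2$, the segment from $z$ to $y$ proves (S2).

Steps 2–5 turn a scheme with $\dim H=k\ge1$ into a scheme of rank $k-1$. Constants
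$$\delta\gg\rho\gg c_1\gg c_2\gg c_3\gg c_4\gg\delta'>0$$
are chosen in this order. The constants in $O(\cdot)$ depend only on $N$.

**Step 2 (Approximate translation invariance).** Choose definably a nearest point $b(z)\in H$ to $z$. The *datum* of a hop is $(b,\ell)=(b(z),\sigma(z))$. Assign to the hop, definably, a *type* $\tau=(\alpha,\alpha',u,u')$, where $u,u'$ lie in a fixed finite $\rho$-net of the ball of radius $2$ and
$$|z-b-\ell u|\le\rho\ell,\qquad|z'-b-\ell u'|\le\rho\ell.\tag{8}$$
Let $M_\tau\subset H\times(0,\infty)$ be the set of data of hops of type $\tau$.

Let $X$ be the closure of the union of $H\times\{0\}$ and the boundary points of all vertical fibers of the sets $M_\tau$. Then $\dim X=k$. Take $Y$ from Lemma 1, and a cell decomposition compatible with $X$, $Y$, $H\times\{0\}$ and all $M_\tau$. Let $H'$ be the closure of the union of $\{p_0\}$, the cells of $H$ of dimension less than $k$, and the frontiers of its other cells.

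Then $\dim H'<k$, and $Y$ projects into $H'$. Over each component of $H\setminus H'$, the set $X$ consists of disjoint continuous graphs. Each $M_\tau$ is a union of some of these graphs and some of the bands between them.

For $x\in H\setminus H'$, put $R(x)=\operatorname{dist}(x,H')$ and $r=c_1R(x)$. Let $E=T_xH$, let $\pi$ be the orthogonal projection onto $E$, and let $\mathbb D=\{s\in E:|s|\le r\}$. By Lemma 1, the tangent planes of $X$ within $10r$ of $(x,0)$ are within $Cc_1$ of $E\times\{0\}$.

Since $X$ is closed, each of its points over $x+\mathbb D$ at transverse distance at most $4r$ therefore lies on a graph over the whole disc, with slope at most $Cc_1$. Lemma 1 also gives $|D(\psi-\tilde\psi)|\le C|\psi-\tilde\psi|/R(x)$ for two such graphs. By Gronwall's inequality, their difference is constant up to relative error $\rho$ when $c_1$ is small.

The *chart* at $x$ consists of those graphs $\psi_j:\mathbb D\to H$, called *sheets*, for which $o_j=\psi_j(0)\in x+E^\perp$ is within $r$ of $x$. The sheets are bounded in number, can be enumerated definably, and cover all points of $H$ within $r/2$ of $x$. They have two properties:
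$$\psi_i(s)-\psi_j(s')=o_i-o_j+s-s'+O(\rho)\,|o_i-o_j+s-s'|,\tag{9}$$
and, for $\ell\le r$ and $s,s'\in\mathbb D$,
$$(\psi_j(s),\ell)\in M_\tau\ \Longrightarrow\ (\psi_j(s'),\ell')\in M_\tau\text{ for some }\ell'=(1+O(\rho))\ell.\tag{10}$$
To see (10), compare each boundary graph of $M_\tau$ over $\psi_j$ with the zero graph. It either exceeds $2r$ everywhere or is constant up to relative error $O(\rho)$.

**Step 3 (Lifting walks to curves).** Define a scale graph $\Gamma_x$ with labels $(\tau,j)$. Call $(\tau,j,\ell)$ *admissible* if $\ell\le r$ and $(\psi_j(s),\ell)\in M_\tau$ for some $s$. It is then the *vertex* of any hop of type $\tau$ with such a datum. Join admissible vertices $(\tau,j,\ell)\to(\tilde\tau,\tilde j,\tilde\ell)$ if $\alpha'=\tilde\alpha$, $\tilde\ell/\ell\in[1/2,2]$ and
$$|(I-\pi)(o_j+\ell u'-o_{\tilde j}-\tilde\ell\tilde u)|\le C_0\rho\ell.\tag{11}$$
By (8) and (9), there is $C_0=O(1)$ for which every chain within the chart gives a walk. Put $\Delta(\omega)=\sum_{\tau,j}\omega_{\tau,j}(u'-u)$. By (8), the first and last tails $z,z'$ of such a chain satisfy
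$$|z'-z-\Delta(\omega)|\le2\rho\|\omega\|,\tag{12}$$
where $\omega$ is the content of the walk.

There is a converse.

*Lifting claim.* Let two hops with tails $z,z'$ have vertices $\nu,\nu'$, and let $b(z)=x$. Suppose that a $\Gamma_x^{4\rho}$-walk from $\nu$ to $\nu'$ has content $\omega$ with
$$0<\|\omega\|\le r/100,\qquad|z'-z-\Delta(\omega)|\le100\rho\|\omega\|.$$
Then an $\varepsilon$-curve in $K$ leads from $z$ to any tail $y$ that has the color of $z'$ and satisfies $|y-z'|\le\rho\sigma(z')$.

To prove this, write the walk as $(\tau_i,j_i,\ell_i)$, $0\le i\le p$. Let $s_0=0$ and $s_p$ be the coordinates of $b(z)$ and $b(z')$. Choose $s_1,\dots,s_{p-1}\in E$ so that the vectors
$$\xi_i=s_{i+1}+\ell_{i+1}\pi u_{i+1}-s_i-\ell_i\pi u_i'$$
equal $\ell_i$ times a common vector. Their sum is
$$\pi(z'-z-\Delta(\omega))+O(\rho)(\ell_0+\ell_p)=O(\rho)\|\omega\|.$$
Hence $\xi_i=O(\rho)\ell_i$, and all $s_i$ lie in $\mathbb D$.

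By (10), there is a hop of type $\tau_i$ with datum $(\psi_{j_i}(s_i),(1+O(\rho))\ell_i)$. For $i=0,p$, use the two given hops. By (8), (9), (11) and the bound on $\xi_i$, the head of hop $i$ is within $O(\rho)\ell_i$ of the tail of hop $i+1$, and the colors agree. At the last junction the same is true with $y$ in place of $z'$. Since $\rho\ll\delta$, repeated use of (S2) proves the claim.

Let $Q_x$ be given by Lemma 6 for the family $\Gamma_x^\rho$. Its elements are realized in $\Gamma_x^{2\rho}$.

**Step 4 (The new scheme).** Put $\sigma'=\operatorname{dist}(\cdot,H')+|F|\ge\sigma$. Then
$$\sigma'(z)-\sigma(z)\le R(b(z))\le2\sigma'(z).\tag{13}$$

Call $(b,\ell)\in M_\tau$ *recurrent* if $\ell\le c_3R(b)$ and the following holds. For every $x\in H$ with $|x-b|\le c_1R(b)/4$, the set $Q_x$ contains a triple $(\nu,\nu,\omega)$, where $\nu$ is the vertex of this datum and $\|\omega\|\le c_3R(b)$. The recurrent data of each type form a definable set. Split it into pieces by Lemma 2.

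Call a hop *large* if $\sigma(z)\ge c_4\sigma'(z)$. Call it a *stop* if it is large or has a recurrent datum. The *new color* of a stop records its type and whether it is large. If it is not large, the new color also records a piece containing its datum.

Stops are frequent: *a chain without stops, starting at $z$, has weight at most $c_3\sigma'(z)$.* Otherwise it has an initial part of weight between $c_3\sigma'(z)/8$ and $c_3\sigma'(z)/4$. On this part, all scales are at most $2c_4\sigma'(z)$ and $R(b)\ge\sigma'(z)/2$. The part lies in the chart at $b(z)$.

Two of its vertices have the same label and heights within $\rho$. If not, a geometric series would bound its weight by $Cc_4\sigma'(z)$, with $C$ independent of $c_3$ and $c_4$. The two corresponding points $b$ are joined by an arc in $H$ of length $O(c_3)\sigma'(z)$. They therefore lie on one sheet in every chart that occurs in the definition of recurrence. The chain between the two hops closes up in $\Gamma_x^\rho$, with weight at most $c_3R(b)$. So the earlier hop is a stop, a contradiction.

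A *new hop* joins the tails $z,z'$ of two stops, carrying their new colors, in either of two cases.

1. $\sigma(z)\ge c_2\sigma'(z)$, and the two stops form a chain.
2. $\sigma(z)<c_2\sigma'(z)$ and $|z'-z|\le c_2\sigma'(z)$. Moreover, $Q_{b(z)}$ contains a triple $(\nu,\nu',\omega)$, where $\nu,\nu'$ are the vertices of the two stops, (12) holds, and
$$c_2\sigma'(z)\le\|\omega\|\le4c_2\sigma'(z).$$

In case 2, (13) and $c_2\ll c_1$ place both stops in the chart at $b(z)$. The set of new hops is definable and satisfies (S1) for $\sigma'$.

**Step 5 (Verification of (S2) and (S3)).** For (S3), follow the old chain of an $\eta$-curve to its first stop. After a stop with $\sigma(z)\ge c_2\sigma'(z)$, the next hop is large, which gives a new hop of case 1.

After any other stop, follow the chain until its weight first reaches $c_2\sigma'(z)$. The weight is then at most $\frac52c_2\sigma'(z)$. Continue to the next stop, which adds at most $2c_3\sigma'(z)$. By Step 3, this gives a new hop of case 2.

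Repeat until the chain ends. Every resulting arc has duration at most a constant times $\sigma'$ at its initial point. The remainder at each end of the curve consists of boundedly many arcs with this property. Since $\sigma'$ is Lipschitz, each remainder has the property too.

For (S2), take a new hop from $z$ to $z'$. Let $y$ be the tail of a stop with the same new color as $z'$, and let $|y-z'|\le\delta'\sigma'(z)$. In case 1, the old (S2) applies directly.

In case 2, put $x=b(z)$. Take a $\Gamma_x^{2\rho}$-walk from $\nu$ to $\nu'$ with content within $\rho\|\omega\|$ of $\omega$. If the stop at $z'$ is large, then $|y-z'|\le\rho\sigma(z')$, and the lifting claim applies.

Otherwise the data at $z'$ and $y$ lie in one recurrent piece. They have scales $O(c_3)\sigma'(z)$ and are $O(c_3)\sigma'(z)$ apart. By Lemma 2, an arc of length $O(c_3)\sigma'(z)$ joins them within the piece. This arc stays over one sheet of the chart at $x$, and the definition of recurrence applies to that chart all along it. So at every scale between $\sigma(z')$ and $\sigma(y)$, the vertex with the label of $\nu'$ carries a closed $\Gamma_x^{2\rho}$-walk of weight $O(c_3)\sigma'(z)$.

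Concatenate such closed walks at heights at most $\rho$ apart. This gives a $\Gamma_x^{3\rho}$-walk from $\nu'$ to the vertex of the stop at $y$. Round its interior heights to $\rho\mathbb Z$ and erase loops. The result is a $\Gamma_x^{4\rho}$-walk of weight at most $Cc_3\sigma'(z)$, with $C$ independent of $c_2$ and $c_3$. Its weight is therefore at most $\rho\|\omega\|$. Append it to the first walk and apply the lifting claim with $y$ in place of $z'$. This proves (S2) and completes the induction.

**Step 6 (Rank zero).** Now take a scheme in which $H$ is finite. In a chain, two tails of the same color with scales in $[a,2a]$ are more than $\delta a/2$ apart, since otherwise (S2) would give a closed $\varepsilon$-curve. These tails lie within $2a$ of $H$. Thus a chain visits each dyadic range of scales a bounded number of times. By (S3), every $\eta$-curve satisfies
$$\text{duration}(\gamma)\le C\max\sigma(\gamma).\tag{14}$$
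This proves part 1.

In part 2, we have $b(z)=0$ and $|z|\le\sigma(z)\le2|z|$ near $0$. By (14), it suffices to bound $\max|\gamma|/|\gamma(0)|$. Suppose that this ratio is unbounded as $\gamma(0)\to0$. By stability and (S3), there are chains arbitrarily close to $0$ whose scales increase by arbitrarily large factors.

Assign types as in (8), with $\rho\ll\delta$. Such a chain crosses a fixed long window of heights in boundedly many hops. As in Step 1 of Lemma 6, it therefore contains a subchain of at most $n_3$ hops whose first and last hops have the same type, with scales $\ell$ and at least $2\ell$. Here $n_3$ is fixed.

For each type, the set of $\ell$ for which such a chain exists with all base points equal to $0$ is definable. For some type this set accumulates at $0$, so it contains an interval $(0,\ell_0)$. Two hops of equal type and datum $(0,\ell)$ have tails within $2\rho\ell$. Hence (S2) allows these chains to be concatenated, at least doubling the scale each time. This gives $\varepsilon$-curves from points arbitrarily close to $0$ to points with $\sigma\ge\ell_0$, contradicting stability. ∎

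**Corollary 1 (Dichotomy).** Let $F$ be real analytic, or more generally locally Lipschitz and definable on every ball. Exactly one of the following holds.

1. In some fixed ball, (5) has periodic solutions avoiding $Z$ for arbitrarily small continuous delays.
2. For every implementation and every ball $K$, there are $h,C>0$ with the following property. Each solution that stays in $K$ and has delays in $[0,h]$ satisfies $\int_0^\infty|\dot x|\,dt\le C$ and converges to a single equilibrium.

*Proof.* The alternatives exclude each other. If the first fails, condition (c) of Theorem 1 holds. By Lemma 3, a solution has length at most $2m_0h$ before $t_0$, where $m_0$ can be chosen to depend only on $G$ and $K$. For small $h$, Theorem 2 bounds the remaining length. The limit lies in $Z$ by Theorem 1. ∎

### 3.3 A necessary and sufficient condition for IDTSC

**Theorem 3.** Let $F$ be locally Lipschitz with $F(0)=0$. The following are equivalent.

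(a) Every implementation of $F$ has IDTSC.

(b) The test system (5) has IDTSC.

(c) The origin is globally asymptotically stable for $\dot x=F(x)$, and (2) holds near $0$ with a function $V$ that is continuous and positive definite at $0$.

If these hold and $F$ is definable near $0$, then $V$ can be chosen so that, in addition,
$$c|x|^2\le V(x)\le C|x|^2,\qquad|\nabla V(x)|^2\ge4V(x)\tag{15}$$
for small $x\ne0$. If, moreover, $|F(x)|\ge c|x|^k$ near $0$ with $k>1$, then for small $h$ the solutions in Definition 3 satisfy $|x(t)|=O(t^{-1/(k-1)})$.

*Proof.* Clearly (a) implies (b). The rest has three steps.

**Step 1 (Necessity).** Assume (b). Zero delays give global asymptotic stability, so $Z=\{0\}$. Take $h$ for $r=1$, reduce it as Lemma 4 requires, and put $\varepsilon=h/(16\sqrt N)$. As in Theorem 1, the ball $K$ of radius $1/2$ contains no closed $\varepsilon$-curve.

The origin is also stable for $\varepsilon$-curves. Indeed, extend such a curve $\gamma$ in $K$ by orbits of $F$ at both ends, mollify it, and reparametrize. By Lemma 4, the result solves (5). For small $h$, its history is bounded by $2|\gamma(0)|$, and it is as close to $\gamma$ as desired. So the uniform stability in Definition 3 applies.

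Now use Lemma 5 with $q=N$. By part 1 and stability, $0<U(x)\to0$ as $x\to0$. The resulting $V$ proves (c).

**Step 2 (Sufficiency).** Assume (c). For small $\varepsilon$, the function $V$ decreases along $\varepsilon$-solutions near $0$. The origin is therefore stable for them. By Lemma 5(1), it attracts all of them from a fixed ball $B_1$, and they stay in a fixed ball $B_0$.

Take a smooth proper Lyapunov function $W$ for $F$ [20]. Given $r$, choose a sublevel set $\Omega$ of $W$ that contains the ball of radius $r+1$. Choose a ball $K$ containing $\Omega\cup B_0$ in its interior. For small $\varepsilon$, the function $W$ decreases at a uniform rate along $\varepsilon$-solutions in $\Omega\setminus B_1$. So all $\varepsilon$-solutions from $\Omega$ stay in $\Omega\cup B_0$ and tend to $0$.

For small $h$, a solution of (4) with history bounded by $r$ stays in $\operatorname{int}K$ on $[0,h]$. Apply Lemma 3 up to its exit time, with $m_0=e\max_{K^{p+1}}|G|$ and $2m_0h<1$. The solution stays within radius $r+1$ until $t_0$ and is an $\varepsilon$-solution afterwards. Hence it never leaves $K$, and it tends to $0$. When $t_0=\infty$, convergence follows from $F(x(t))\to0$.

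For a history bounded by a small $a$, the Lipschitz property of $G$ allows $m_0\le Ca$. Thus $|x|\le Ca$ until $t_0$, and uniform stability follows. This proves (a).

**Step 3 (The definable case).** Shrink the ball of Step 1 so that $F$ is definable on it, and use Lemma 5 with $q=0$. By Theorem 2, $U$ is bounded and $U(x)\le C|x|$ near $0$. The orbit of $F$ from $x$ to $0$ shows that $U(x)\ge|x|$. We obtain a function $V_0$ with
$$c|x|\le V_0\le C|x|,\qquad\nabla V_0\cdot\theta\le-1-\tfrac\eta4|\nabla V_0|.\tag{16}$$
In particular $|\nabla V_0|\ge1$, so $V=V_0^2$ satisfies (2) and (15).

Along $\eta/4$-solutions near $0$, we have $\dot V_0\le-|F|\le-cV_0^k$. This gives the stated rate if $t_0<\infty$. If $t_0=\infty$, Lemma 3 gives exponential decay. ∎

**Remark 1.** A smooth GALE stable field satisfies (c) with a quadratic $V$, so Theorem 3 contains the sufficient condition of [2]. Conversely, (16) shows that $\dot x=|x|F(x)/|F(x)|$ is locally exponentially stable. For analytic algorithms, the exponential hypothesis of [2] is thus necessary up to a change of clock. A P-Ł inequality is necessary as well, although the function satisfying it need not be the cost. An exponent $k$ always exists, by Łojasiewicz's inequality [11].

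**Remark 2.** Necessity refers to all implementations, or equivalently to (5). One particular plant may tolerate delays even when $F$ is not gradient-like. Discontinuous protocols, including the sign-based protocol of [1], are outside the hypotheses.

### 3.4 Exact distributed nonconvex optimization

Combine the cancellation used in [1] with the standard proportional-integral protocol [21]:
$$u_i=g_i(x_i)^{-1}\Big(-f_i(x_i)-k_0\nabla\phi_i(x_i)-\sum_ja_{ij}(x_i-x_j)-v_i\Big),\qquad\dot v_i=\sum_ja_{ij}(x_i-x_j).\tag{17}$$
The state space is $\{(x,v):\sum_iv_i=0\}$, which the input delays leave invariant.

**Theorem 4.** Let Assumptions 1 and 2 hold. Let $k_0>0$ be sufficiently small, depending only on the graph and the Lipschitz constants of the gradients. For each $r$ there is $h>0$ such that all solutions of (3), (17), with histories bounded by $r$ and delays in $[0,h]$, are bounded and satisfy
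$$x_i-x_j\to0,\qquad\nabla\Phi(x_i)\to0.$$
If the costs are real analytic, all nodes converge to one critical point of $\Phi$ along paths of finite length. If $\Phi$ has only one critical point, the network has IDTSC at the corresponding optimal equilibrium.

*Proof.* Let $F$ be the delay-free closed loop, which does not involve $f_i$ or $g_i$. Let $\bar x$ be the mean of the $x_i$, and put
$$y_i=x_i-\bar x,\qquad s_i=v_i+k_0\big(\nabla\phi_i(\bar x)-\nabla\Phi(\bar x)\big),\qquad\zeta=(y,s).$$
Along $F$,
$$\dot{\bar x}=-k_0\nabla\Phi(\bar x)+O(k_0|\zeta|),\qquad\dot\zeta=A\zeta+O\big(k_0|\zeta|+k_0^2|\nabla\Phi(\bar x)|\big),$$
where
$$A=\begin{pmatrix}-\mathcal L&-I\\ \mathcal L&0\end{pmatrix}\otimes I_m.$$
On vectors with zero sum, $A$ is Hurwitz: its eigenvalues solve $\lambda^2+\mu\lambda+\mu=0$, where $\mu>0$ is a Laplacian eigenvalue. Let $A^TP+PA=-I$ on this subspace, and put $V=\Phi(\bar x)-\min\Phi+\zeta^TP\zeta$. For small $k_0$, Young's inequality gives
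$$\nabla V\cdot F\le-\tfrac{k_0}2|\nabla\Phi(\bar x)|^2-\tfrac12|\zeta|^2.$$
Both $|F|$ and $|\nabla V|$ are at most $C(|\nabla\Phi(\bar x)|+|\zeta|)$. Hence (2) holds globally, and
$$|F|\ge c\big(|\nabla\Phi(\bar x)|+|\zeta|\big).\tag{18}$$

Since $V$ is proper, Lemma 3 confines the solutions to a ball, as in Step 2 of Theorem 3. The three conclusions now follow from Theorem 1 with (18), from Corollary 1, and from Theorem 3, respectively. ∎

## 4 Examples

**Example 1 (A degenerate optimum).** Take the nodes $\dot x_i=x_i^2+u_i(t-d_i(t))$ used in [1], with costs
$$\phi_i(x)=\tfrac12x^2+\cos x+b_i\sin x,\qquad\sum_ib_i=0.$$
Each cost with $b_i\ne0$ is nonconvex. The aggregate derivative $\Phi'(x)=x-\sin x$ vanishes only at $0$, and it does so to third order. Thus $\Phi$ violates the P-Ł condition, and the closed loop is not exponentially stable. Nevertheless, Theorem 4 gives exact IDTSC. By (18) and Theorem 3 with $k=3$, $x_i(t)=O(t^{-1/2})$ under all sufficiently small time-varying delays.

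**Example 2 (A convergent but intolerant algorithm).** The saddle flow for minimizing $x_1^4/4$ subject to $x_1=0$ is
$$F(x)=(x_2-x_1^3,\,-x_1).$$
It is globally asymptotically stable by LaSalle's principle. However, the circle of radius $a$ is a closed $O(a^2)$-curve, so the first alternative of Corollary 1 holds. The same is true for $|x|^2F(x)$, whose linearization vanishes, because the criterion depends only on the direction of the field.

## 5 Conclusion

This paper has characterized the algorithms that tolerate small time-varying input delays in every implementation: they are the gradient-like ones. For analytic and subanalytic algorithms, tolerance forces bounded length and convergence to a point. At an isolated stable optimum it also forces a P-Ł inequality and exponential stability up to a change of clock. The characterization yields exact IDTSC for networked nonlinear systems beyond convex and P-Ł costs. Two questions remain open: whether the potential can always be chosen definable, and what the corresponding criterion is when only constant delays are allowed.
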